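# Sharp limits for $L^2$ residual error estimators in optimal control with quadrilateral $hp$ finite elements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $L^2$ error estimators for a control constrained problem governed by $-\Delta y+y=u$ with Neumann conditions on a convex polygon. The discretization uses $hp$-FEM on shape-regular quadrilateral meshes with simple hanging nodes. Wachsmuth and Wurst steer an interior point method by residuals weighted with $(h/p)^4$ and $(h/p)^3$, and they leave the reliability of this estimator open. With the smallest adjacent degree in the edge weights, we prove that it is uniformly reliable if and only if $p_K\le Cp_{K'}^{3/2}$ for all elements along a common edge. For polynomial residuals, uniform degree $p$ and no hanging nodes, its effectivity index lies between the orders $p^{1/2}$ and $p^2$. Both are attained on meshes of squares. On these meshes, every estimator built from even elementwise indicators has a gap of order at least $p$ between its upper and lower bound. We construct estimators that attain this order.

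**Keywords.** Optimal control, central path, $hp$ finite elements, a-posteriori error estimates, lower bounds.

**MSC classification.** 65N15, 65N30, 49M25, 41A10

## 1 Introduction

Let $\Omega\subset\mathbb R^2$ be a convex polygon, $y_d\in L^2(\Omega)$, $\nu>0$, and let $u_a<u_b$ be real numbers. Our model problem is

$$
(P)\quad\begin{cases}\text{minimize }\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\nu2\|u\|_{L^2(\Omega)}^2\\ \text{subject to }\ Ay=u,\quad u_a\le u\le u_b,\end{cases}
$$

where $A=-\Delta+1$ with homogeneous Neumann conditions.

Wachsmuth and Wurst [20] solve such problems by a short step interior point method with adaptive $hp$-FEM. They bound the distance to the central path in terms of the energy norm residual estimator $\eta_1$. Their computations use a smaller estimator $\eta_2$ with the weights $(h/p)^4$ and $(h/p)^3$, which is meant to measure $L^2$ errors. To justify it, they conjecture in [20, Remark 5.4] the interpolation estimates

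$$
\|v-\mathcal Iv\|_{L^2(K)}\le C(h_K/p_K)^2|v|_{H^2(K)},\tag{1.1}
$$

$$
\|v-\mathcal Iv\|_{L^2(\partial K)}\le C(h_K/p_K)^{3/2}|v|_{H^2(K)}.\tag{1.2}
$$

Residual $hp$ estimators in the energy norm were analyzed by Bernardi [3] and by Melenk and Wohlmuth [16]. The latter use weight functions, assume comparable degrees on neighboring elements, and obtain upper and lower bounds that differ by $p^{1+\epsilon}$. For comparable degrees, estimates of the type (1.1), (1.2) are essentially known; see [4] for the square and [12] for simplicial meshes. Equilibration on vertex patches gives $p$-robust bounds in the energy norm [5, 8]. Estimators in $L^2$ for a fixed degree are treated in [1, 7] and, for control problems, in [10]. We know of no earlier work that determines the necessary condition on the degrees or the sharp dependence on $p$ in $L^2$.

This paper determines how far the improvement proposed in [20] can be taken. There are three results.

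- **Reliability.** Let $\Lambda$ be the largest value of $p_K/p_{K'}^{3/2}$ for elements along a common edge, or $1$ if that is larger. The reliability constant of $\eta_2$ is $O(\Lambda)$, and this order is attained on every mesh with large $\Lambda$. In contrast, $\eta_1$ is reliable for all degree distributions (Theorems 3.2 and 5.2).
- **Efficiency.** For polynomial residuals, uniform degree $p$ and no hanging nodes, $\eta_2$ always overestimates the error by a factor between $cp^{1/2}$ and $Cp^2$. Both orders occur on meshes of squares (Theorems 4.4 and 5.4).
- **Other estimators.** If the mesh contains a $2\times2$ block of squares of degree $p$, no elementwise estimator has a gap of smaller order than $p$, even if it solves its local problems exactly. For polynomial residuals a gap of order $\max_Kp_K$ is attainable. This holds for arbitrary degrees $p_K\ge2$, provided they are comparable at hanging nodes (Theorem 4.5 and Corollary 5.5).

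Section 2 fixes the setting and reduces the distance to the central path to two Galerkin errors. Sections 3 and 4 contain the positive results. In section 5 we construct the examples and realize them as errors in the control.

**Notation.** We set $I=(-1,1)$ and $\hat K=I^2$. The spaces $P_p$ on $I$ and $Q_p$ on $\hat K$ consist of the polynomials of degree at most $p$ in each variable. The norm of $L^2(D)$ is $\|\cdot\|_D$, and we omit $D$ if it is clear. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $\Omega$ and the constant $\gamma$ below, and $a\simeq b$ if also $b\lesssim a$. We fix an even function $\chi\in C_c^\infty(-\frac12,\frac12)$ with $0\le\chi\le1$ and $\chi=1$ near $0$.

## 2 Discretization and central path

### 2.1 Meshes and residuals

**Definition 2.1.** A *mesh* $\tau$ is a finite partition of $\Omega$ into convex quadrilaterals $K=F_K(\hat K)$ of diameter $h_K$, where $F_K$ is bilinear and $h_K^{-1}|DF_K|+h_K|(DF_K)^{-1}|\le\gamma$. An *edge* is a side of an element that is not properly contained in another side. Each edge $E$ must be

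- a part of $\partial\Omega$, or
- a common side of two elements, or
- a side of one element whose halves are sides of two other elements.

In the last case the midpoint of $E$ is a *hanging node*. We then require that the two small elements share a side and that the endpoints of $E$ are not hanging. A mesh without hanging nodes is *regular*.

This covers the usual 1-irregular meshes obtained by splitting elements into four. Touching elements have comparable diameters, and each element touches a bounded number of others.

We write $K\sim E$ if a side of $K$ lies in $E$, and $h_E$ for the length of $E$. For arbitrary degrees $p_K\ge1$ let

$$
S^{\mathbf p}:=\{v\in C(\bar\Omega)\mid \hat v_K:=v\circ F_K\in Q_{p_K}\ \ \forall K\in\tau\},
$$

$$
p_E:=\min_{K\sim E}p_K,\qquad \bar p:=\max_Kp_K,\qquad \Lambda:=\max\Big\{1,\ \max_{K\sim E}\frac{p_K}{p_E^{3/2}}\Big\}.
$$

On $E$, functions in $S^{\mathbf p}$ are polynomials of degree at most $p_E$.

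Given $f\in L^2(\Omega)$, let $w^h\in S^{\mathbf p}$ be the Galerkin approximation of $A^{-1}f$ and set $e:=A^{-1}f-w^h$. The *residual*

$$
R(v):=(e,v)_{H^1(\Omega)}=\sum_K\int_Krv+\sum_E\int_Ejv
$$

vanishes on $S^{\mathbf p}$. Here $r=f+\Delta w^h-w^h$ on each element, and $-j$ is the sum of the outer normal derivatives of $w^h$. The operator $A$ maps $X:=\{v\in H^2(\Omega)\mid\partial_nv=0\}$ isomorphically onto $L^2(\Omega)$ [11, Theorem 3.2.1.3]. Hence

$$
\|e\|_\Omega\simeq\sup_{0\ne v\in X}\frac{R(v)}{\|v\|_{H^2(\Omega)}}.\tag{2.1}
$$

For $s=1,2$ we define

$$
\eta_s^2:=\sum_K\Big(\frac{h_K}{p_K}\Big)^{2s}\|r\|_K^2+\sum_E\Big(\frac{h_E}{p_E}\Big)^{2s-1}\|j\|_E^2 .
$$

Boundary edges are included because of the Neumann condition. In [20] each adjacent element contributes its own edge weight. This is equivalent to our weight unless the degrees at a hanging node are incomparable. All examples in section 5 have $j=0$, so they apply to any edge weights.

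We identify edges and sides affinely with $I$, and set $\hat r_K:=|\det DF_K|\,r\circ F_K$ and $\hat j_E:=\frac12h_Ej|_E$. Then $\|\hat r_K\|\simeq h_K\|r\|_K$ and $\|\hat j_E\|_I\simeq h_E^{1/2}\|j\|_E$.

**Definition 2.2.** The residual is *polynomial* if $\hat r_K\in Q_{p_K}$ for all $K$ and $j$ has degree at most $\bar p$ between consecutive vertices.

An estimator $\rho\ge0$ is *elementwise* if it is a function of indicators $\rho_K$, each of which is an even function of the pair $(r|_K,j|_{\partial K})$. These functions may depend on the mesh and the degrees in any way.

The *gap* of $\rho$ is the quotient of the supremum and the infimum of $\rho/\|e\|_\Omega$ over all $f$ with a nonzero polynomial residual. It is infinite if the infimum is zero.

Elementwise estimators include those built from arbitrary weighted or negative norms on single elements, and those built from element problems with averaged fluxes as in [2].

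On parallelograms the residual is polynomial whenever $f\circ F_K\in Q_{p_K}$. This is the case for the discrete controls of [20]. For other $f$, passing to the elementwise $L^2$-projection $\Pi f$ leaves $w^h$ unchanged and alters $\|e\|_\Omega$ by at most the oscillation term $C(\sum_K(h_K/p_K)^4\|f-\Pi f\|_K^2)^{1/2}$.

### 2.2 Distance to the central path

For $\mu>0$ let $\beta(t):=\nu t-\mu/(t-u_a)+\mu/(u_b-t)$. This function maps $(u_a,u_b)$ onto $\mathbb R$, and $\beta'\ge\nu$. The central path is the solution of

$$
Ay_\mu=u_\mu,\qquad Aq_\mu=y_\mu-y_d,\qquad\beta(u_\mu)=-q_\mu,
$$

see [20, Theorem 2.7]. The next lemma is a variant of [20, Theorem 5.1] in the spirit of [13].

**Lemma 2.3.** *Let $u^h\in L^2(\Omega)$. Let $y^h$ and $q^h$ be the Galerkin solutions for $f=u^h$ and $f=y^h-y_d$, with errors $e_y$ and $e_q$. Set $z:=\beta^{-1}(-q^h)$. Then*

$$
\|u_\mu-u^h\|+\|y_\mu-y^h\|+\|q_\mu-q^h\|\quad\text{and}\quad\|e_y\|+\|e_q\|+\|z-u^h\|
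$$

*are equivalent, with constants that depend only on $\nu$.*

*Proof.* We have $\|A^{-1}\|\le1$ in $L^2(\Omega)$ and

$$
\beta(z)-\beta(u_\mu)+A^{-2}(z-u_\mu)=e_q+A^{-1}e_y+A^{-2}(z-u^h).
$$

Testing with $z-u_\mu$ bounds $\nu\|z-u_\mu\|$ by the second sum. Both directions now follow from

$$
y_\mu-y^h=A^{-1}(u_\mu-u^h)+e_y,\qquad q_\mu-q^h=A^{-1}(y_\mu-y^h)+e_q
$$

and $\nu\|z-u_\mu\|\le\|q_\mu-q^h\|$. $\square$

It therefore suffices to study a single Galerkin error $e$.

### 2.3 Polynomials on an interval

Let $p\ge1$, let $L_n$ be the Legendre polynomials, and let $\Pi_p$ be the $L^2(I)$-projection onto $P_p$. For $g\in P_p$ and $0\le t\le2$ we use the classical estimates [4, 18]

$$
\|g\|_{L^\infty}\lesssim p\|g\|,\qquad\|g'\|\lesssim p^2\|g\|,\qquad\|\sqrt{1-x^2}\,g'\|\lesssim p\|g\|,\tag{2.2}
$$

$$
\|v-\Pi_pv\|\lesssim p^{-t}\|v\|_{H^t}.\tag{2.3}
$$

The polynomials

$$
\ell_p^+:=\sum_{n=0}^p(n+\tfrac12)L_n=\tfrac12(L_p+L_{p+1})',\qquad\ell_p^-(x):=\ell_p^+(-x)
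$$

satisfy $\int_I\ell_p^\pm v=(\Pi_pv)(\pm1)$. Their span $\mathcal N_p$ is thus the orthogonal complement in $P_p$ of $P_p^0:=P_p\cap H_0^1(I)$.

Their Gram matrix has diagonal entries $(p+1)^2/2$ and off-diagonal entries $(-1)^p(p+1)/2$, so both eigenvalues are $\simeq p^2$. The dual basis $\xi_p^\pm$ of $\mathcal N_p$ therefore satisfies

$$
\xi_p^\pm(\pm1)=1,\qquad\xi_p^\pm(\mp1)=0,\qquad\|\xi_p^\pm\|\lesssim p^{-1},\qquad\|\xi_p^\pm\|_{L^\infty}\lesssim1.\tag{2.4}
$$

The polynomial $\ell_p^+=\frac{p+1}2P_p^{(1,0)}$ and the derivatives of Jacobi polynomials are multiples of Jacobi polynomials. For $g=L_p/\|L_p\|$ and for $g=p^{-1/2}\ell_p^+$, Darboux's formula [19, Theorem 8.21.8] gives

$$
|g^{(i)}|\lesssim p^i\ \text{ on }[-\tfrac12,\tfrac12]\quad(i=0,1,2),\qquad\int_I\chi g^2\gtrsim1.\tag{2.5}
$$

**Lemma 2.4.** *Let $T_pv:=(\Pi_pv)(1)-v(1)$. Then*

$$
|T_pv|\lesssim p^{1/2-s}\|v^{(s)}\|\quad(s=1,2),\qquad|T_pv|^2\lesssim\|v\|\|v'\|.\tag{2.6}
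$$

*For $x\in\{-1,0,1\}$ we have*

$$
|(\Pi_pv)(x)|\lesssim p^{1/2}\|v\|_{H^{1/2}},\qquad|(v-\Pi_pv)(x)|\lesssim p^{-1}\|v\|_{H^{3/2}}.\tag{2.7}
$$

The estimates (2.6) are known [6, 9, 17]. We include the short proof.

*Proof.* Integration by parts gives $T_pv=-\frac12\int_I(L_p+L_{p+1})v'$, which settles $s=1$. For $s=2$ we integrate once more, using the antiderivative $(L_{n+1}-L_{n-1})/(2n+1)$ of $L_n$.

The function $z=v-\Pi_pv$ is orthogonal to $x(\Pi_pv)'$. Hence

$$
z(1)^2+z(-1)^2=\int_I(xz^2)'=\|z\|^2+2\int_Ixzv'\le3\|v\|\|v'\|.
$$

At $x=\pm1$, (2.7) follows by interpolation from (2.2) and (2.6). On $[-\frac12,\frac12]$, (2.5) gives $|g|\lesssim p^{1/2}\|g\|$ for all $g\in P_p$. This proves the first bound at $x=0$. For the second we apply it to $(\Pi_{2^{k+1}p}-\Pi_{2^kp})v$, use (2.3), and sum over $k\ge0$. $\square$

## 3 Reliability for arbitrary polynomial degrees

Let $\omega_K$ be the union of $K$ and two layers of surrounding elements.

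**Theorem 3.1.** *For $s=1,2$ there is a linear operator $\mathcal I_s:H^s(\Omega)\to S^{\mathbf p}$ such that, for all $K\sim E$,*

$$
\|v-\mathcal I_sv\|_K\lesssim\Lambda^{s-1}\Big(\frac{h_K}{p_K}\Big)^s|v|_{H^s(\omega_K)},\qquad\|v-\mathcal I_sv\|_E\lesssim\Lambda^{s-1}\Big(\frac{h_E}{p_E}\Big)^{s-1/2}|v|_{H^s(\omega_K)}.
$$

*If $s=2$ and the mesh is regular, $\omega_K$ can be replaced by $K$.*

*Proof.* We first define the trace on the edges. At a vertex $V$ that is not hanging, let $a_V=v(V)$ if $s=2$, and let $a_V$ be the mean of $v$ over a fixed adjacent element if $s=1$. On an edge with end values $a_\pm$ set

$$
b_E:=\Pi_{p_E}v+\sum_\pm\big(a_\pm-(\Pi_{p_E}v)(\pm1)\big)\xi^\pm_{p_E}.
$$

We first treat the edges $E'$ whose midpoint $V$ is hanging, put $a_V:=b_{E'}(0)$, and then treat the other edges. The result is a continuous function $b$ on the union of the edges.

Now fix $K$ and let $p=p_K$. If $\delta$ is continuous on $\partial\hat K$ and has degree at most $p$ on each side, then

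$$
\mathcal L\delta:=\sum_\pm\big(\xi_p^\pm(x_1)\delta(\pm1,x_2)+\xi_p^\pm(x_2)\delta(x_1,\pm1)\big)-\sum_{\pm,\pm'}\xi_p^\pm(x_1)\xi_p^{\pm'}(x_2)\delta(\pm1,\pm'1)
$$

belongs to $Q_p$ and has trace $\delta$. By (2.2) and (2.4), $\|\mathcal L\delta\|_{\hat K}\lesssim p^{-1}\|\delta\|_{\partial\hat K}$. With $\Pi=\Pi_p\otimes\Pi_p$ we define

$$
(\mathcal I_sv)\circ F_K:=\Pi\hat v_K+\mathcal L(b-\Pi\hat v_K).
$$

The construction reproduces polynomials of total degree less than $s$. By homogeneity and Poincaré's inequality we may assume that $h_K^{s-1}|v|_{H^s(\omega_K)}=1$ and $\|\hat v_{K'}\|_{H^s(\hat K)}\lesssim1$ for all $K'\subset\omega_K$. The traces of $v$ on the relevant edges are then bounded in $H^{s-1/2}(I)$. For $s=2$ on a regular mesh, only $v|_K$ enters.

If the endpoints of $E$ are not hanging, (2.3), (2.4) and (2.7) give

$$
\|v-b_E\|_I\lesssim p_E^{1/2-s}.\tag{3.1}
$$

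They also give $|b_E(0)|\lesssim p_E^{1/2}$ for $s=1$ and $|(v-b_E)(0)|\lesssim p_E^{-1}$ for $s=2$.

Suppose that $E$ ends in the hanging node of $E'$. Then $E$ separates the two small elements, so $K\sim E'$ and $p_{E'}\le p_E$. For $s=1$ it follows that $|a_V|\lesssim p_E^{1/2}$, and (3.1) remains true. For $s=2$ the right hand side of (3.1) gains the term

$$
p_E^{-1}p_{E'}^{-1}\le\min\{\Lambda^{1/2}p_E^{-3/2},\ p_{E'}^{-3/2}\},
$$

where we used $p_E\le p_K\le\Lambda p_{E'}^{3/2}$. This proves the edge estimate. With $k:=\min\{p_E\mid K\sim E\}$ it also shows $\|\hat v_K-b\|_{\partial\hat K}\lesssim k^{1/2-s}$.

On the side $x_1=1$ we have $\Pi\hat v_K-\hat v_K=\Pi_pT_p\hat v_K+(\Pi_p-1)\hat v_K(1,\cdot)$, where $T_p$ acts on $x_1$. The other sides are analogous. Thus $\|\hat v_K-\Pi\hat v_K\|_{\partial\hat K}\lesssim p^{1/2-s}$, and

$$
\|\hat v_K-(\mathcal I_sv)\circ F_K\|_{\hat K}\lesssim p^{-s}+p^{-1}k^{1/2-s}\lesssim\Lambda^{s-1}p^{-s}.
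$$

Scaling completes the proof. $\square$

**Theorem 3.2.** *For all meshes, all degrees and all $f\in L^2(\Omega)$,*

$$
\|e\|_{H^1(\Omega)}\lesssim\eta_1,\qquad\|e\|_{L^2(\Omega)}\lesssim\Lambda\,\eta_2.
$$

*Proof.* Write $R(v)=R(v-\mathcal I_sv)$ and apply the Cauchy–Schwarz inequality, Theorem 3.1 and the bounded overlap of the patches. For $s=1$ take $v=e$, and for $s=2$ use (2.1). $\square$

## 4 Two-sided estimates for polynomial residuals

In this section all residuals are polynomial. With $d:=\operatorname{dist}(\cdot,\partial\hat K)$ we define

$$
\zeta^2:=\sum_K\frac{h_K^2}{p_K^4}\|d\,\hat r_K\|_{\hat K}^2+\sum_E\frac{h_E^3}{\bar p^6}\|j\|_E^2=:\zeta_r^2+\zeta_j^2.
$$

Note that $\|d\,\hat r_K\|_{\hat K}\simeq\|\operatorname{dist}(\cdot,\partial K)\,r\|_K$.

### 4.1 Inverse estimates

**Lemma 4.1.** *For $g\in Q_p$ and $\alpha\in\{\frac12,1,\frac32\}$,*

$$
\|g\|\lesssim p^2\|dg\|,\qquad\|d^{\alpha+1/2}\nabla g\|\lesssim p\|d^\alpha g\|.
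$$

*Proof.* By the first inequality of (2.2), applied in each variable, the set $\{d\le cp^{-2}\}$ carries at most half of $\|g\|^2$ if $c$ is small. This gives the first claim.

The last inequality of (2.2), scaled to $(-t,t)$, yields

$$
\int_{(-t,t)^2}(t^2-x_i^2)|\partial_ig|^2\lesssim p^2\int_{(-t,t)^2}g^2.
$$

Multiply by $(1-t)^{2\alpha-1}$ and integrate over $0<t<1$. The resulting weight on the right is $d^{2\alpha}/(2\alpha)$. The weight on the left is $\gtrsim d^{2\alpha+1}$, because $t^2-x_i^2\ge d/4$ for $t\ge1-d/2$. $\square$

For continuous functions that are elementwise in $H^2$, let $|||v|||^2:=\sum_Kh_K^{-2}\|\hat v_K\|_{H^2(\hat K)}^2$. The next proof combines bubble functions as in [16] with a mesh-weighted energy norm as in [7].

**Lemma 4.2.** *We have $\zeta\lesssim\|e\|_\Omega$. Moreover, $|R(v)|\lesssim\bar p\,\|e\|_\Omega|||v|||$ for all such functions $v$.*

*Proof. Elements.* Set $a_i=1-x_i^2$ and $\omega=(a_1a_2/(a_1+a_2))^2$. Then $\omega\simeq d^2$ and $|D^i\omega|\lesssim d^{2-i}$ for $i\le2$. Lemma 4.1 and $\|d^{1/2}g\|^2\le\|g\|\|dg\|$ give

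$$
\|\omega\hat r_K\|_{H^2}\lesssim\|\hat r_K\|+\|d\nabla\hat r_K\|+\|d^2D^2\hat r_K\|\lesssim p_K^2\|d\hat r_K\|.
$$

The function with $\hat v_K=h_K^2p_K^{-4}\omega\hat r_K\in H_0^2(\hat K)$ lies in $X$. It satisfies $R(v)\simeq\zeta_r^2$ and $\|v\|_{H^2(\Omega)}\lesssim\zeta_r$. Hence $\zeta_r\lesssim\|e\|$.

Choose a continuous function $\varepsilon$ of elementwise degree one with $\varepsilon\simeq h_K/\bar p^2$ on each $K$. Then $|\nabla\varepsilon|\lesssim1$, and Lemma 4.1 shows $\|\varepsilon^2r\|_\Omega\lesssim\zeta_r\lesssim\|e\|$.

*Edges.* Let $\sigma$ be a segment between consecutive vertices, with tangential and normal coordinates $t,n$, and let $\varepsilon_\sigma=c_1|\sigma|/\bar p^2$. Take a cutoff $0\le\theta\le1$ with $|\theta^{(i)}|\lesssim\varepsilon_\sigma^{-i}$ that vanishes within distance $\varepsilon_\sigma$ of the endpoints and equals one beyond distance $2\varepsilon_\sigma$. For small $c_1$, (2.2) gives $\int_\sigma\theta j^2\ge\frac12\|j\|_\sigma^2$.

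For small $c_2$ the function $v_\sigma=(\theta j)(t)\chi(n/(c_2\varepsilon_\sigma))$ lies in $X$, is supported in the elements adjacent to $\sigma$, and vanishes on all other segments. By (2.2), $\|v_\sigma\|_{H^i}\lesssim\varepsilon_\sigma^{1/2-i}\|j\|_\sigma$ for $i=0,2$. With $v=\sum_\sigma\varepsilon_\sigma^3v_\sigma$ we obtain

$$
\zeta_j^2\lesssim R(v)-\int_\Omega rv\lesssim(\|e\|+\|\varepsilon^2r\|)\,\zeta_j.
$$

This proves the first claim.

*Functions with kinks.* The multiplicative trace inequality gives

$$
\Theta^2:=\sum_K\|\varepsilon^{1/2}e\|_{\partial K}^2\lesssim\|e\|^2+\|e\|\|\varepsilon\nabla e\|.
$$

Testing the residual with $\varepsilon^2e$, we find

$$
\|\varepsilon\nabla e\|^2\lesssim\|e\|^2+|R(\varepsilon^2e)|\lesssim\|e\|^2+\|\varepsilon^2r\|\|e\|+\zeta_j\Theta\lesssim\|e\|^2+\|e\|\Theta.
$$

Together these imply $\Theta\lesssim\|e\|$. Elementwise integration by parts in $R(v)=(e,v)_{H^1}$ now yields

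$$
|R(v)|\lesssim\sum_K\big(\|e\|_K+h_K^{1/2}\|e\|_{\partial K}\big)h_K^{-1}\|\hat v_K\|_{H^2}\lesssim\bar p\,\|e\|\,|||v|||.\qquad\square
$$

### 4.2 Splitting the residual

Galerkin orthogonality forces $\hat r_K$ to be determined by four functions of one variable. This observation also underlies flux equilibration [1]. The main point of the next lemma is the weighted bound (b).

**Lemma 4.3.** *Let $\hat r\in Q_p$ be orthogonal to $P_p^0\otimes P_p^0$. Then*

$$
\hat r=\ell_p^+(x_1)g_1(x_2)+\ell_p^-(x_1)g_2(x_2)+g_3(x_1)\ell_p^+(x_2)+g_4(x_1)\ell_p^-(x_2)
$$

*with $g_i\in P_p$. For each of the following bounds there is a choice of the $g_i$, linear in $\hat r$, that satisfies it:*

$$
\text{(a)}\quad\|g_i\|\lesssim p^{-1}\|\hat r\|,\qquad\qquad\text{(b)}\quad\|g_i\|_{L^1}+p^{-1}\|g_i\|\lesssim\|d\hat r\|.
$$

*Proof.* The polynomial $\hat r$ lies in the orthogonal sum $(\mathcal N_p\otimes P_p)\oplus(P_p^0\otimes\mathcal N_p)$. The bounds on the Gram matrix give (a). For bounded $p$, (b) follows from (a) and Lemma 4.1, so let $p$ be large.

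Split $\hat r$ into four parts according to its parity in each variable. This preserves the orthogonality and does not increase $\|d\hat r\|$. The space $\mathcal N_p$ is spanned by $L_p'=\ell_p^+-(-1)^p\ell_p^-$ and $L_{p+1}'=\ell_p^++(-1)^p\ell_p^-$, which have opposite parity. We may therefore assume

$$
\hat r=\phi(x_1)a(x_2)+b(x_1)\psi(x_2),\qquad\phi,\psi\in\{L_p',L_{p+1}'\},\quad a,b\in P_p.
$$

The pair $(a,b)$ is unique up to adding a multiple of $(\psi,-\phi)$.

By [19, Theorem 8.21.13], uniformly for $1/n\le\vartheta\le\pi-1/n$,

$$
L_n'(\cos\vartheta)=\frac{c_n\sqrt n}{(\sin\vartheta)^{3/2}}\Big(\cos\big((n+\tfrac12)\vartheta-\tfrac{3\pi}4\big)+O\big((n\sin\vartheta)^{-1}\big)\Big),\qquad c_n\simeq1.
$$

Let $J$ be the largest integer with $2^J\le p/C_0$, where $C_0$ is a large absolute constant. Set

$$
I_i:=\{4^{-i-1}<1-|x|\le4^{-i}\}\quad(0\le i<J),\qquad I_J:=\{0<1-|x|\le4^{-J}\}.
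$$

Integrating the asymptotic formula gives

$$
\|\phi\|_{I_i}^2\simeq\|\psi\|_{I_i}^2\simeq p\,2^i\qquad(0\le i\le J).\tag{4.1}
$$

For the upper bound at $i=J$ we use $\|L_n'\|^2=n(n+1)$ instead.

On $I_i$ write $a=\alpha_i\psi+a_i$ and $b=-\beta_i\phi+b_i$, with $a_i\perp\psi$ and $b_i\perp\phi$ in $L^2(I_i)$. We fix $(a,b)$ by requiring $\alpha_0=0$, which makes it linear in $\hat r$. On $I_k\times I_i$ we have the orthogonal decomposition

$$
\hat r=(\alpha_i-\beta_k)\,\phi\otimes\psi+\phi\otimes a_i+b_k\otimes\psi.
$$

Let $|i-k|\le1$ and $Z:=\|d\hat r\|$. On this set $d+p^{-2}\gtrsim4^{-i}$, so Lemma 4.1 gives $\|\hat r\|_{I_k\times I_i}\lesssim4^iZ$. With (4.1) we conclude

$$
|\alpha_i-\beta_k|\lesssim p^{-1}2^iZ,\qquad\|a_i\|_{I_i}+\|b_i\|_{I_i}\lesssim p^{-1/2}2^{3i/2}Z.
$$

Summing the differences along the chain $\alpha_0,\beta_0,\alpha_1,\beta_1,\dots$ yields $|\alpha_i|+|\beta_i|\lesssim p^{-1}2^iZ$. Therefore

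$$
\|a\|_{I_i}+\|b\|_{I_i}\lesssim p^{-1/2}2^{3i/2}Z.
$$

Since $|I_i|\lesssim4^{-i}$ and $2^J\le p$, summation over $i$ bounds the $L^1$-norms of $a$ and $b$ by $CZ$ and their $L^2$-norms by $CpZ$. $\square$

We apply the lemma on each element and denote by $g_{K,\sigma}$ the polynomial that belongs to the side $\sigma$. For $\sigma=F_K(\{1\}\times I)$ let $(T_{K,\sigma}v)(x_2):=T_{p_K}\hat v_K(\cdot,x_2)$, and define $T_{K,\sigma}$ on the other sides by symmetry. Then

$$
R=R_0+M,\qquad R_0(v):=\sum_{K,\sigma}\int_Ig_{K,\sigma}\,T_{K,\sigma}v,\qquad M(v):=\sum_E\int_Im_E\,v|_E.\tag{4.2}
$$

Here $m_E$ is the sum of $\hat j_E$ and all $g_{K,\sigma}$ with $\sigma\subset E$. The latter are transferred to $E$ as densities, which preserves their $L^1$-norms. The functional $R_0$ vanishes on $S^{\mathbf p}$, and hence so does $M$.

Applying (2.6) to $\hat v_K$ and to its tangential derivative, and using $\|w\|_{L^\infty}^2\lesssim\|w\|\|w\|_{H^1}$, we obtain

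$$
p_K^{3/2}\|T_{K,\sigma}v\|_I+p_K\|T_{K,\sigma}v\|_{L^\infty(I)}\lesssim\min\{\|\hat v_K\|_{H^2(\hat K)},\ h_K|v|_{H^2(K)}\}.\tag{4.3}
$$

The second bound follows from the first by subtracting an affine function from $v$.

### 4.3 Estimators with a gap of order $p$

**Theorem 4.4.** *Let the mesh be regular and $p_K=p$ for all $K$. For polynomial residuals,*

$$
\zeta\lesssim\|e\|_\Omega\lesssim p\,\zeta,\qquad p^{1/2}\|e\|_\Omega\lesssim\eta_2\lesssim p^2\|e\|_\Omega.
$$

*Proof.* Lemmas 4.1 and 4.2 give $\eta_2\lesssim p^2\zeta\lesssim p^2\|e\|$. It remains to bound $\|e\|$.

Here $m_E\in P_p$. Testing $M$ with edge bubbles shows $m_E\perp P_p^0$, so $m_E=\sum_Vc_{E,V}\ell_p^V$. The sum runs over the two endpoints, $\ell_p^V$ is the corresponding $\ell_p^\pm$, and $|c_{E,V}|\lesssim p^{-1}\|m_E\|$. Testing with the hat function of $V$ gives $\sum_{E\ni V}c_{E,V}=0$. Thus, for $v\in X$,

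$$
M(v)=\sum_E\sum_Vc_{E,V}\big((\Pi_pv|_E)(V)-v(V)\big).
$$

By (2.7) and the trace theorem, each bracket is $\lesssim p^{-1}h_K|v|_{H^2(K)}$ for $K\sim E$. With (2.1), (4.2) and (4.3) we arrive at

$$
\|e\|^2\lesssim\sum_{K\sim E}h_K^2\Big(\min\{p^{-3/2}\|g_{K,E}\|,\ p^{-1}\|g_{K,E}\|_{L^1}\}+p^{-2}\|g_{K,E}\|+p^{-2}\|\hat j_E\|\Big)^2.
$$

Choice (a) in Lemma 4.3 bounds the right hand side by $Cp^{-1}\eta_2^2$. Choice (b) bounds it by $Cp^2\zeta^2$. $\square$

For variable degrees and hanging nodes we replace the jump term by a one-dimensional dual seminorm. Let

$$
W_E:=\{w\in H^{3/2}(I)\mid w(0)=w(\pm1)=0,\ \|w\|_{H^{3/2}}+p_E\|w\|_{L^\infty}\le1\},\qquad|m|_E:=\sup_{w\in W_E}\int_Imw.
$$

Among the elements that have $E$ as a full side, let $K_E$ be one of largest degree. With choice (b) in Lemma 4.3, define the elementwise estimator

$$
\rho^2:=\rho_r^2+\sum_Eh_E^2\,|\hat j_E+g_{K_E,E}|_E^2,\qquad\rho_r^2:=\sum_K\frac{h_K^2}{p_K^2}\|d\hat r_K\|^2.
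$$

**Theorem 4.5.** *Assume that $p_K\ge2$ for all $K$, and that $p_K\le\gamma p_E$ whenever $K\sim E$ and the midpoint of $E$ is hanging. For polynomial residuals,*

$$
\|e\|_\Omega\lesssim\rho\lesssim\bar p\,\|e\|_\Omega.
$$

*Proof.* Every $K\sim E$ other than $K_E$ has $p_K\lesssim p_E$. Its contribution to $m_E$ therefore has seminorm at most $p_E^{-1}\|g_{K,\sigma}\|_{L^1}\lesssim p_K^{-1}\|d\hat r_K\|$. Hence

$$
\rho\simeq\rho_r+\rho_m,\qquad\rho_m^2:=\sum_Eh_E^2|m_E|_E^2.
$$

By (4.3) we have $|R_0(v)|\lesssim\rho_r|||v|||$, and $|R_0(v)|\lesssim\rho_r|v|_{H^2(\Omega)}$ for $v\in X$.

*Reliability.* There are linear operators $J_p:L^2(I)\to P_p$ with $\|w-J_pw\|_{H^i}\lesssim p^{i-t}\|w\|_{H^t}$ for all integers $0\le i\le t\le2$ [15, Appendix A]. Interpolation gives

$$
\|w-J_pw\|_{H^{3/2}}+p\|w-J_pw\|_{L^\infty}\lesssim\|w\|_{H^{3/2}}.
$$

The estimate persists if we add to $J_pw$ the quadratic interpolant of $w-J_pw$ at $-1,0,1$.

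Let $v\in X$. We apply this construction to $v|_E$ after subtracting an affine function. This yields $b_E\in P_{p_E}$ with $v|_E-b_E\in Ch_E|v|_{H^2(K_E)}W_E$. The $b_E$ agree with $v$ at all vertices, including the hanging ones. By the lifting $\mathcal L$ they are the traces of a function in $S^{\mathbf p}$. Consequently

$$
|M(v)|=\Big|\sum_E\int_Im_E(v|_E-b_E)\Big|\lesssim\rho_m|v|_{H^2(\Omega)},
$$

and (2.1) gives $\|e\|\lesssim\rho$.

*Efficiency.* Lemma 4.2 gives $\rho_r\le\bar p\,\zeta_r\lesssim\bar p\|e\|$. To bound $\rho_m$ we need a lifting into $H^2(\hat K)$.

Let $w\in H^{3/2}(I)$ with $w(\pm1)=0$ have the coefficients $w_k$ in the basis $s_k(x)=\sin(k\pi(1+x)/2)$. Up to a fixed factor, $kw_k$ are the cosine coefficients of $w'\in H^{1/2}(I)$. Hence $\sum_kk^3w_k^2\lesssim\|w\|_{H^{3/2}}^2$. The function

$$
\sum_{k\ge1}w_k\,\chi(k(1-x_1))\,s_k(x_2)
$$

thus has $H^2(\hat K)$-norm $\lesssim\|w\|_{H^{3/2}}$. Its trace is $w$ on one side and zero on the others.

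Choose $w_E\in W_E$ with $\int_Im_Ew_E\ge\frac12|m_E|_E$. The functions $h_E^2|m_E|_Ew_E$ vanish at all vertices. Lifting them side by side gives a continuous $v$ with $|||v|||\lesssim\rho_m$ and $M(v)\ge\frac12\rho_m^2$. By Lemma 4.2,

$$
\rho_m^2\lesssim|R(v)|+|R_0(v)|\lesssim(\bar p\|e\|+\rho_r)\rho_m\lesssim\bar p\|e\|\rho_m.\qquad\square
$$

## 5 Examples

In all examples $f$ is $L^2$-orthogonal to $S^{\mathbf p}$. Then $w^h=0$, $r=f$, $j=0$ and $e=A^{-1}f$. The following lemma turns each such $f$ into an instance of (P) in which the error in the control is proportional to $\|e\|$.

**Lemma 5.1.** *Let $f\perp S^{\mathbf p}$, $u_b=-u_a=1$ and $y_d=tf$. Then $u^h=y^h=q^h=0$ solves the discrete optimality system for every $\mu>0$, and the only nonzero residual is $-tf$ in the adjoint equation. For all sufficiently small $t>0$ and all $\mu\in(0,1]$,*

$$
\frac t{\nu+4}\|A^{-1}f\|\le\|u_\mu-u^h\|\le\frac t\nu\|A^{-1}f\|.
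$$

*Proof.* The first claim follows from $\beta(0)=0$. The central path satisfies $\beta(u_\mu)+A^{-2}u_\mu=tA^{-1}f$, and testing with $u_\mu$ gives the upper bound.

Hence $\|q_\mu\|_{L^\infty}\lesssim t(1+\nu^{-1})\|f\|$. For small $t$ this implies $|u_\mu|\le|q_\mu|/\nu\le\frac12$, so $|\beta(u_\mu)|\le(\nu+3)|u_\mu|$. The lower bound follows from the same equation. $\square$

### 5.1 Loss of reliability

An element of high degree can carry a residual that acts like a line load on one of its sides. If the degree on that side is low, the discrete equations do not detect this load.

**Theorem 5.2.** *There is $\Lambda_0=\Lambda_0(\Omega,\gamma)$ with the following property. For every mesh and all degrees with $\Lambda\ge\Lambda_0$, there is a nonzero $f\perp S^{\mathbf p}$ with polynomial residual such that*

$$
\|e\|_\Omega\gtrsim\Lambda\,\eta_2.
$$

*Proof.* Let $K\sim E$ with $k:=p_E<p:=p_K$, so that $E$ is an interior edge. Set $h=h_K$, and let $\sigma=F_K(\{1\}\times I)$ be the side of $K$ in $E$. With $g=L_{k+1}/\|L_{k+1}\|$, define $f$ by

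$$
\hat r_K=\ell_p^+(x_1)\,g(x_2)
$$

and $f=0$ outside $K$. Then

$$
\int_\Omega fv=\int_Ig\,\big(v|_\sigma+T_{K,\sigma}v\big).
$$

For $v\in S^{\mathbf p}$ we have $v|_\sigma\in P_k$ and $T_{K,\sigma}v=0$. Thus $f\perp S^{\mathbf p}$. Moreover, $\|f\|\simeq p/h$ and $\eta_2\simeq h/p$.

Let $t$ be the affine tangential coordinate that maps $\sigma$ onto $I$, and let $n$ be the signed normal distance. For a small $c=c(\gamma)$ the function

$$
v=\chi(t)g(t)\,\chi\big(kn/(ch)\big)
$$

has compact support in $\Omega$. By (2.5) and (4.3),

$$
\|v\|_{H^2(\Omega)}\lesssim h^{-1}k^{3/2},\qquad\int_Ig\,v|_\sigma\gtrsim1,\qquad\|T_{K,\sigma}v\|\lesssim(k/p)^{3/2}.\tag{5.1}
$$

Now choose the pair $K\sim E$ with $p=\Lambda k^{3/2}$. Then $k/p\le1/\Lambda_0$, so $R(v)\gtrsim1$ if $\Lambda_0$ is large. From (2.1) we get $\|e\|\gtrsim hk^{-3/2}=\Lambda h/p\simeq\Lambda\eta_2$. $\square$

**Corollary 5.3.** *Consider a family of meshes and degree distributions with a common $\gamma$.*

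1. *The estimator $\eta_2$ is uniformly reliable if and only if $\Lambda$ is bounded.*
2. *For regular meshes, there are operators $\mathcal I:H^2(\Omega)\to S^{\mathbf p}$ satisfying (1.1) with a uniform constant if and only if $\Lambda$ is bounded.*
3. *For regular meshes, there are such operators satisfying (1.2) with a uniform constant if and only if $\max_{K\sim E}p_K/p_E$ is bounded.*

*Proof.* Sufficiency follows from Theorems 3.1 and 3.2. Necessity in the first statement is Theorem 5.2.

Let $v$ be the function from its proof and let $v^h\in S^{\mathbf p}$ be arbitrary. If $\Lambda\ge\Lambda_0$, then $1\lesssim R(v-v^h)\le\|f\|\|v-v^h\|_K$, and so

$$
\|v-v^h\|_K\gtrsim h/p\gtrsim\Lambda(h/p)^2\|v\|_{H^2(\Omega)}.
$$

For any pair with $k<p$, (5.1) and $g\perp P_k$ give

$$
\|v-v^h\|_\sigma\gtrsim h^{1/2}\gtrsim(p/k)^{3/2}(h/p)^{3/2}\|v\|_{H^2(\Omega)}.\qquad\square
$$

In particular, $\eta_2$ remains reliable for some degree distributions for which the conjectured estimate (1.2) fails.

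### 5.2 Loss of efficiency

The next example concentrates the residual along an edge, on both sides of it. The two halves reinforce or cancel each other according to their relative sign, which an elementwise estimator cannot see.

**Theorem 5.4.** *There is an absolute constant $p_0$ with the following property. Suppose that the mesh contains a $2\times2$ block of squares of side length $2h$ and degree $p\ge p_0$. Then there are $f_0,f_+,f_-\perp S^{\mathbf p}$ with polynomial residuals such that $f_-=\pm f_+$ on each element and*

$$
\|A^{-1}f_0\|\gtrsim hp^{-3/2},\qquad\|A^{-1}f_+\|\gtrsim hp^{-1},\qquad\|A^{-1}f_-\|\lesssim hp^{-2},
$$

$$
\eta_2(f_0)\simeq hp^{-1},\qquad\eta_2(f_+)=\eta_2(f_-)\simeq h.
$$

*Proof.* We scale the block to $(-2,2)^2$ and transform right hand sides as densities. This accounts for the factor $h$ in all estimates, so let $h=1$.

Set $\kappa(x):=\operatorname{sign}(x)\,\ell_p^+(1-|x|)$. For $\psi\in H^1(-2,2)$,

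$$
\int_{-2}^2\kappa\psi=T_p\big(\psi(1-\cdot)\big)-T_p\big(\psi(\cdot-1)\big).
$$

This vanishes if $\psi$ is continuous and of degree at most $p$ on both halves. In general, (2.6) gives

$$
\Big|\int_{-2}^2\kappa\psi\Big|^2\lesssim\|\psi\|\|\psi'\|.\tag{5.2}
$$

Let $N=\lfloor(p-1)/2\rfloor$. On $[0,2]$ consider the normalized Fejér kernel $\Phi$ and the polynomial $G$,

$$
\Phi(t):=\frac{1-\cos(N\arccos(1-t))}{N^2t},\qquad G(t):=t\,(1-t/2)^2\,\Phi(t)^2.
$$

The kernel has degree $N-1$, with $\Phi(0)=1$ and $0\le\Phi\le\min\{1,2/(N^2t)\}$. Hence $G$ has degree at most $p$, $G(0)=G(2)=G'(2)=0$ and $G'(0)=1$. Direct integration and (2.2) give

$$
\|G\|\lesssim p^{-3},\qquad\|G'\|\lesssim p^{-1},\qquad\|G''\|\lesssim p.
$$

Since $1=G'(0)^2\le2\|G'\|\|G''\|$, we also have $\|G''\|\gtrsim p$.

On the block define

$$
f_0=\kappa(x_1),\qquad f_+=\kappa(x_1)\,G''(|x_2|),\qquad f_-=\operatorname{sign}(x_2)\,f_+,
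$$

and extend these functions by zero. Integrating first in $x_1$ shows that they are orthogonal to $S^{\mathbf p}$. The values of $\eta_2$ follow from $\|\kappa\|\simeq p$.

*Upper bound for $f_-$.* The odd extension $\bar G$ of $G$ belongs to $H_0^2(-2,2)$, and $f_-=\kappa\otimes\bar G''$. For $v\in X$ let

$$
\psi(x_1):=\int\bar G''v\,dx_2=-\int\bar G'\partial_2v\,dx_2=\int\bar G\,\partial_2^2v\,dx_2.
$$

Then $\|\psi\|\lesssim p^{-3}|v|_{H^2}$ and $\|\psi'\|\lesssim p^{-1}|v|_{H^2}$. By (5.2), $|\int f_-v|\lesssim p^{-2}|v|_{H^2}$, and (2.1) gives the claim.

*Lower bounds.* Let $\varphi(x):=\chi(x-1)\kappa(x)$. By (2.5), $\int\kappa\varphi\gtrsim p$ and $\|\varphi^{(i)}\|\lesssim p^{i+1/2}$ for $i\le2$.

For $f_0$ we test with $v=\varphi(x_1)\chi(x_2)$. This gives $\int f_0v\gtrsim p$ and $\|v\|_{H^2}\lesssim p^{5/2}$.

For $f_+$ we test with $v=\varphi(x_1)\chi(px_2)$, for which $\|v\|_{H^2}\lesssim p^2$. Two integrations by parts yield

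$$
\int_{-2}^2G''(|t|)\chi(pt)\,dt=-2+2p^2\int_0^2G(t)\chi''(pt)\,dt=-2+O(p^{-1}).
$$

Thus $|\int f_+v|\gtrsim p$ for $p\ge p_0$. Both test functions have compact support in the block, so (2.1) applies. $\square$

**Corollary 5.5.** *Under the assumptions of Theorem 5.4, every elementwise estimator has a gap $\gtrsim p$. If in addition $p=\bar p$ and the assumptions of Theorem 4.5 hold, the smallest possible gap is $\simeq p$. If the mesh is regular and the degree is uniform, then all four bounds of Theorem 4.4 are attained up to constants. In that case $\eta_2$ has gap $\simeq p^{3/2}$ and $\zeta$ has gap $\simeq p$.*

*Proof.* An elementwise estimator takes the same value for $f_+$ and $f_-$, while the two errors differ by a factor $\gtrsim p$. Theorem 4.5 provides the matching upper bound.

Now let the mesh be regular and the degree uniform. The functions $f_0$ and $f_-$ attain the two bounds for $\eta_2$. For $\zeta$, Theorems 4.4 and 5.4 give

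$$
hp^{-2}\lesssim p^{-1}\|A^{-1}f_+\|\lesssim\zeta(f_+)=\zeta(f_-)\lesssim\|A^{-1}f_-\|\lesssim hp^{-2},
$$

so $f_+$ and $f_-$ attain its two bounds. $\square$

**Remark 5.6.** By Lemma 5.1, for fixed $\nu$ the lower bounds of this section hold for the error in the control, uniformly in $\mu\in(0,1]$. They are worst-case statements with a desired state that depends on the discretization. They do not imply that the computations in [20] are inaccurate. Corollary 5.5 leaves room for $p$-robust $L^2$ estimators, but these must use more than even elementwise indicators, for instance problems posed on patches.
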